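\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cc}{\bar{\mathbf{p}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Rental Harmony with Nearly Quasilinear Tenants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Envy-free rent division is easy for quasilinear tenants. For the more general
compensable tenants it still exists, even with a secretive agent, an extra agent
or roommates, but the known general algorithms search a simplex. We study the range
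in between, where the difference between the values of two rooms is a
$\delta$-Lipschitz function of the prices. Fix $\delta$ and the number $n$ of rooms.
If an integer $L\geq 2$ divides $n$, $n\geq 3L$ and
$\frac{2}{2L-1}<\delta<\frac{1}{L-1}$, then the randomized query complexity of an
$\eps$-envy-free division is $\Theta((1/\eps)^{n/L-2})$ in each of the three
extensions. For all $\delta<1$ with $\delta n$ large enough, the exponent is of order
$\delta n$. This is true for the basic problem too, where our bounds on the exponent
differ by a factor of about two. The extensions can be exponentially harder than the
basic problem: for $n\geq 18$ and $\delta=4/(n+1)$, the basic problem takes
$O(\log(1/\eps))$ value queries, while each extension takes $\Omega(1/\eps)$.
\end{abstract}

\section{The Problem}
\label{sec:intro}
A house has $n\geq 2$ rooms and a total rent of $1$. A \emph{price-vector} is a point
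of $H=\{\p\in\R^n:\sum_j p_j=1\}$; negative prices are allowed. At every price-vector,
each agent has a non-empty set of \emph{best rooms}. An assignment of rooms is
\emph{envy-free} if it gives every agent a best room. We consider four problems.
\begin{itemize}
\item In the \emph{basic problem} there are $n$ agents, and we need prices that admit
an envy-free assignment \citep{Su}.
\item With a \emph{secretive agent}, only $n-1$ agents are present. We need prices such
that, whichever room is removed, they have an envy-free assignment to the other rooms
\citep{Asada,Frick}.
\item With an \emph{extra agent}, there are $n+1$ agents. We need prices such that,
whichever agent leaves, the others have an envy-free assignment \citep{MeunierSu}.
\item With \emph{roommates}, there are $cn$ agents and each room must house $c$ of them
\citep{Azrieli}. We take $c\geq 2$ to be the same for all rooms, so values and prices can
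be measured per room.
\end{itemize}
We call the last three problems the \emph{extensions}. \citet{SH} proved that all four
have solutions when demand is continuous and satisfies the following condition, adapted
from \citet{Velez}. We state it with its price bound equal to the total rent, and assume
it throughout.
\begin{quote}
\textbf{Compensable Tenants Assumption:}
If $\min_j p_j\leq 0$ and $\max_j p_j=1$, then each agent has a best room of price less than $1$.
\end{quote}
Compensable tenants may have \emph{externalities}: the choice between two rooms may depend
on the price of a third. Quasilinear tenants have none, and for them there are
polynomial-time algorithms, both for the basic problem \citep{Gal} and with a secretive
agent \citep{ABR}. \citet{SH} asked whether the quasilinear algorithms can handle the
extensions, and whether they can be carried over to compensable tenants. We examine how
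far they can go, by bounding the strength of the externalities.

Write $\|\cdot\|$ for the maximum norm, $\osc(\z)=\max_j z_j-\min_j z_j$,
$H_0=\{\z\in\R^n:\sum_j z_j=0\}$ and $\cc=(1/n,\dots,1/n)$.
\begin{quote}
\textbf{$\delta$-Quasilinear Tenants Assumption:}
Agent $i$ has a value $v_{i,j}(\p)$ for room $j$, and the best rooms are those maximizing
$v_{i,j}(\p)-p_j$. For all rooms $j,k$, the difference $v_{i,j}(\p)-v_{i,k}(\p)$ is a
$\delta$-Lipschitz function of $\p$.
\end{quote}
The case $\delta=0$ is the quasilinear case. An otherwise quasilinear tenant, whose value
for one room rises by five cents for each dollar added to the rent of the room next door,
has $\delta=0.05$. Our main algorithm needs only the following ordinal condition, which
relaxes the weak monotonicity of \citet{Bik}.
\begin{quote}
\textbf{$\delta$-Monotone Tenants Assumption:}
If $j$ is a best room of an agent at $\p$, and $k$ is a best room of the same agent at
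$\p+\z$, then $z_k-z_j\leq\delta\|\z\|$.
\end{quote}
Adding the two optimality inequalities shows that $\delta$-quasilinear tenants are
$\delta$-monotone. Every tenant is $2$-monotone. Thus $\delta$ interpolates between
quasilinear tenants and arbitrary compensable tenants.

An assignment is \emph{$\eps$-envy-free} at $\p$ if the room of each agent is a best room
for that agent at some price-vector within distance $\eps$ of $\p$. An
\emph{$\eps$-solution} is a price-vector at which all the required assignments can be made
$\eps$-envy-free. A \emph{demand query} asks an agent for a best room at a given
price-vector; ties are broken by a fixed unknown rule. A \emph{value query} asks for all
the values of an agent at a given price-vector, so it is at least as informative. The
\emph{query complexity} of a problem is the least worst-case number of queries of a
randomized algorithm that finds an $\eps$-solution with probability at least $2/3$.
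Except in Theorem~\ref{thm:basic}, asymptotic notation refers to $\eps\to0$, and its
constants may depend on $n$, $\delta$ and $c$.

For unrestricted preferences, the benchmark is the deterministic bound
$\Theta((1/\eps)^{n-2})$ of \citet{DQS}. They proved it for cutting a cake among $n\geq3$
agents whose choices form arbitrary Sperner labelings, and a change of variables turns
compensable tenants into such agents \citep{SH}. \citet{Lock} proved hardness for a housing
market with arbitrary externalities, and asked whether hardness survives stronger
assumptions on preferences. For cake cutting, hardness is now known under natural
restrictions on the valuations \citep{HR,MS}. We know of no earlier bound for rent division
that depends on the strength of the externalities.

Our main result (Corollary~\ref{cor:tight}) is that, in the extensions, the benchmark
holds with $n/L$ in place of $n$, where $L$ is about $1/\delta$. The bound is exact when $L\geq2$
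divides $n$, $n\geq3L$ and $\frac2{2L-1}<\delta<\frac1{L-1}$. For example, with $30$ rooms
and $\delta=0.11$ the query complexity is $\Theta(1/\eps)$, and with $\delta=0.3$ and
$32$ rooms it is $\Theta(1/\eps^{6})$. In particular, no fixed $\delta>0$ allows an
algorithm polynomial in $\log(1/\eps)$ for all house sizes. Section~\ref{sec:lower} proves
the lower bounds, including a weaker one for the basic problem, and Section~\ref{sec:upper}
proves the upper bound. Section~\ref{sec:basic} shows that the basic problem really is
easier than the extensions for some $n$ and $\delta$.

\section{Zero-point Lemmas}
\label{sec:zero}
Let $\e_1,\e_2,\dots$ denote the unit vectors. A \emph{discrete Brouwer function} is a map
$f$ from the grid $\{-K,\dots,K\}^d$ to $\{\mathbf 0,\pm\e_1,\dots,\pm\e_d\}$ such that
$\x+f(\x)$ is always in the grid, and $\|f(\x)-f(\x')\|\leq1$ whenever $\|\x-\x'\|\leq1$.
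Every such function has a zero, but a zero is hard to find.

\begin{lemma}[\citet{ChenTeng}, Theorem 2.2]
\label{lem:ct}
For each fixed $d\geq2$, every randomized algorithm that finds a zero of any discrete
Brouwer function $f$ evaluates $f$ an expected $\Omega(K^{d-1})$ times in the worst case.
\end{lemma}

A zero can be verified, and a failed run can be repeated. So the bound also applies to
algorithms that succeed with probability $2/3$. We need a continuous form of $f$. Write
$[t]_s$ for the point of the interval $[-s,s]$ nearest to $t$.

\begin{lemma}
\label{lem:g}
Each discrete Brouwer function $f$ defines a $(d+1)$-Lipschitz map
$g:\R^d\to[-2,2]^d$ with the following properties.
\begin{enumerate}
\item If $x_a\geq K+1$ then $g_a(\x)\leq-1$. If $x_a\leq-K-1$ then $g_a(\x)\geq1$.
\item The vector $g(\x)$ is determined by the values of $f$ at $2^d$ grid points, which
depend only on $\x$. If $\|g(\x)\|<1/d$, then one of these points is a zero of $f$.
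\end{enumerate}
\end{lemma}
\begin{proof}
Extend $f$ multilinearly to each unit cube of the grid. All partial derivatives are at
most $1$ in absolute value, so the extension is $d$-Lipschitz. Put $\hat x_a=[x_a]_K$ and
\[
g_a(\x)=f_a(\hat\x)-[x_a-\hat x_a]_1 .
\]
This map is $(d+1)$-Lipschitz. We have $f_a\leq0$ on the face $x_a=K$ and $f_a\geq0$ on the
face $x_a=-K$. This gives the first property, and also $|g_a(\x)|\geq|f_a(\hat\x)|$.

For the second property, take the vertices of a unit cube containing $\hat\x$. No two of
them have opposite non-zero values. So if none is a zero of $f$, then
$\sum_a|f_a(\hat\x)|=1$, and hence $\|g(\x)\|\geq1/d$.
\end{proof}

\section{Nearly Quasilinear Tenants and Chains of Rooms}
\label{sec:lower}
Suppose that $L$ rooms lie in a row, and that each two consecutive rooms must be tied for
some agent. Then the price gap between the ends of the row is a sum of about $L$ value
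differences, so it can react to the prices about $L$ times as strongly as a single tenant
does. Once $\delta L$ exceeds $1$, the row can reproduce one coordinate of any small
Lipschitz perturbation of the identity. Such perturbations are the classical hard
instances for fixed-point search \citep{HPV}. We use $m$ rows, and lose one dimension
because the prices have a fixed sum.

\begin{theorem}
\label{thm:lower}
Let $L\geq2$ and $m\geq3$ be integers and let $n\geq mL$. For $\delta$-quasilinear
compensable tenants, the value-query complexity is $\Omega((1/\eps)^{m-2})$ in each of the
following cases:
\begin{enumerate}
\item[(a)] any of the three extensions, if $\delta>2/(2L-1)$;
\item[(b)] the basic problem, if $\delta>4/(2L-1)$;
\item[(c)] a secretive agent, if $\delta>1/L$ and $n\geq mL+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta_0$ be the threshold for $\delta$ in the case at hand. Since $\delta_0<2$, we
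may assume $\delta\leq2$.

\medskip\noindent\emph{The rooms.}
Arrange $mL$ rooms in $m$ \emph{long chains}, where chain $a$ has rooms
$(a,1),\dots,(a,L)$. Each remaining room is \emph{spare}, and forms a chain by itself. The
first room of a chain is its \emph{foot} and the last is its \emph{tip}. Put
$\psi(t)=(2t-1)/(2L-1)$ in cases (a) and (b), and $\psi(t)=t/L$ in case (c). Any numbers
$\varphi_1,\dots,\varphi_m$ define a vector $\q\in\R^n$ by
\begin{equation}
\label{eq:q}
q_{(a,t)}=\psi(t)\,\varphi_a,\qquad q_j=0\ \text{ for spare rooms }j.
\end{equation}

We give each agent $i$ a non-empty set $S_i$ of rooms, so that two conditions hold.
\begin{itemize}
\item[(S1)] If each $\varphi_a$ changes by at most $1$, then $q_j-q_k$ changes by at most
$\delta_0$ whenever $j,k\in S_i$.
\item[(S2)] For each non-empty proper set $U$ of rooms, one of the assignments required by
the problem must give a room of $U$ to an agent $i$ with $S_i\not\subseteq U$.
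\end{itemize}
In cases (a) and (b), call two rooms \emph{close} if they are consecutive in a chain or
are both feet. For close rooms, the change in (S1) is at most $2/(2L-1)$.

\emph{Secretive agent.} The $n-1$ sets are the edges of a spanning tree on the rooms. The
tree contains all consecutive pairs. In case (a), its other edges form a path through the
feet. In case (c), they join one spare room to all other feet, so along each edge the change
is at most $1/L$. Thus (S1) holds. At most $|U|-1$ edges lie inside $U$, so (S2) holds when
the removed room is outside $U$.

\emph{Extra agent.} Each room $j$ has an agent whose set consists of $j$ and the next room
of its chain, if there is one. The set of the last agent consists of all feet. Rooms in the
same set are close, so (S1) holds. Among the first $n$ agents, only those of rooms in $U$ can
have $S_i\subseteq U$. If $U$ contains all feet, then some room of $U$ is followed by a room
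outside $U$, and the agent of that room has $S_i\not\subseteq U$. So in every case at most
$|U|$ agents have $S_i\subseteq U$. Condition (S2) holds when one of them leaves (or when
anyone leaves, if there is no such agent).

\emph{Roommates and the basic problem.} Draw arcs in both directions between consecutive
rooms, and add a directed cycle through the feet. This digraph is strongly connected, its
out-degrees are at most $2$, and its arcs join close rooms. With roommates, room $j$ has $c$
agents: one with set $\{j,k\}$ for each arc $(j,k)$, and the rest with set $\{j\}$. In the
basic problem, room $j$ has one agent, whose set consists of $j$ and its out-neighbors. Two
rooms of this set are at most two close steps apart. So (S1) holds in both problems. Since
some arc leaves $U$, the agents with $S_i\subseteq U$ are too few to fill $U$, which gives
(S2).

\medskip\noindent\emph{The values.}
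Fix $\eta\in(0,1]$ with $\delta_0(1+2\eta m)\leq\delta$. Let $\eps$ be small, and put
$\theta=4n\eps$. Let $K$ be the largest integer such that $h=1/(40(K+1))$ satisfies
$\eta h>m\theta$. Then $K=\Theta(1/\eps)$, $h=\Theta(\eps)$, and we may assume $h\leq1/80$.

Let $f$ be a discrete Brouwer function on $\{-K,\dots,K\}^{m-1}$. Let
$g=(g_1,\dots,g_{m-1})$ be given by Lemma~\ref{lem:g}, and put $g_m=0$. For a price-vector
$\p$, define
\begin{align*}
y_a&=p_{(a,L)}-1/n && (a\leq m),\\
x_a&=(y_a-y_m)/h && (a<m),\\
\varphi_a&=[y_a]_{1/10}+\eta h\,g_a(\x) && (a\leq m).
\end{align*}
Each $\varphi_a$ is a $(1+2\eta m)$-Lipschitz function of $\p$, and $|\varphi_a|\leq1/8$.
Define $\q=\q(\p)$ by \eqref{eq:q}. For each agent $i$, fix a room $b(i)\in S_i$ and let
\[
v_{i,j}(\p)=
\begin{cases}
q_j-q_{b(i)} & \text{if } j\in S_i,\\
-1/4 & \text{otherwise.}
\end{cases}
\]
By (S1) and the choice of $\eta$, the tenants are $\delta$-quasilinear. All values lie in
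$[-1/4,1/4]$, so a room of price at most $0$ is strictly better than a room of price $1$.
Hence the tenants are compensable. A value query can be answered by $2^{m-1}$ evaluations
of $f$.

\medskip\noindent\emph{A solution is close to $\q$.}
Let $\p$ be an $\eps$-solution, and put $\w=\p-\cc-\q(\p)$. We claim that
$\osc(\w)\leq\theta$.

Up to an additive term that does not depend on $j$, the utility of agent $i$ from room $j$
is $-w_j$ if $j\in S_i$. It is at most $-w_j$ for the other rooms, because
$-1/4\leq q_j-q_{b(i)}$. In an $\eps$-envy-free assignment, the utility of each agent at
$\p$ is within $(2+\delta)\eps\leq4\eps$ of the maximum.

If $\osc(\w)>\theta$, then the sorted coordinates of $\w$ have a gap larger than $4\eps$.
Let $U$ be the set of rooms above the gap. An agent with $S_i\not\subseteq U$ cannot receive
a room of $U$. This contradicts (S2), and proves the claim.

\medskip\noindent\emph{A solution reveals a zero.}
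Put $\xi_a=y_a-[y_a]_{1/10}$, which is a non-decreasing function of $y_a$. Since
$\psi(L)=1$, we have $w_{(a,L)}=\xi_a-\eta h g_a(\x)$. By the claim,
\begin{equation}
\label{eq:tips}
|\xi_a-\xi_m-\eta h\,g_a(\x)|\leq\theta\qquad(a<m).
\end{equation}
If $x_a\geq K+1$, then $\xi_a\geq\xi_m$ and $g_a(\x)\leq-1$, contradicting \eqref{eq:tips}.
The case $x_a\leq-K-1$ is symmetric. So $|y_a-y_m|<1/40$ for all $a$.

Suppose now that $y_a>1/10$ for some $a$. Then all of $y_1,\dots,y_m$ exceed $1/20$, so all
of $\varphi_1,\dots,\varphi_m$ are at least $1/40$. Hence
$\sum_j w_j=-\sum_j q_j\leq-1/40$, and some coordinate of $\w$ is at most $-1/(40n)$. But
$w_{(a,L)}\geq-2h$. For small $\eps$, this contradicts $\osc(\w)\leq\theta$. The case
$y_a<-1/10$ is symmetric.

Therefore $\xi_a=0$ for all $a$, and \eqref{eq:tips} gives
$\|g(\x)\|\leq\theta/(\eta h)<1/m$. By Lemma~\ref{lem:g}, another $2^{m-1}$ evaluations find
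a zero of $f$. The theorem follows from Lemma~\ref{lem:ct} with $d=m-1$.
\end{proof}

\section{Nearly Monotone Tenants and Bisection}
\label{sec:upper}
This section shows that no construction does better than the chains.

\begin{theorem}
\label{thm:upper}
Let $L\geq2$ and $m\geq2$ be integers, and suppose that $n\leq mL$ and $\delta<1/(L-1)$.
For $\delta$-monotone compensable tenants, each of the four problems has a randomized
algorithm that always finds an $\eps$-solution. Its expected number of demand queries is
$O((1/\eps)^{m-2})$ if $m\geq3$, and $O(\log^2(1/\eps))$ if $m=2$.
\end{theorem}

The algorithm bisects the price space while tracking a topological degree, as in
\citet{ChenDeng} and \citet{DQS}. The new point is that the prices that may contain a
solution form a set of dimension at most $m-1$, so only a small part of each cut has to be
examined. We count only queries, not the computation between them.

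The bound on the dimension comes from the following lemma. The partition in its proof is
the familiar one from distance domination in trees; see \citet{MeirMoon}.

\begin{lemma}
\label{lem:tree}
Let $n,m,L,\delta$ be as in Theorem~\ref{thm:upper}. For each connected graph on the rooms
there is a linear map $\pi:H_0\to\R^{m-1}$ with the following property. If $\z\in H_0$,
$s\geq0$ and $|z_j-z_k|\leq\delta\|\z\|+s$ for every edge $\{j,k\}$, then
$\|\z\|=O(\|\pi\z\|+s)$.
\end{lemma}
\begin{proof}
A tree with at least $L$ vertices can be split into connected parts, each having at least
$L$ vertices and a \emph{center} within distance $L-1$ of all of them. Indeed, root the
tree. If its depth is at most $L-1$, use a single part. Otherwise, let $u$ be the ancestor
at distance $L-1$ of a deepest vertex, and make the subtree of $u$ a part with center $u$.
If at least $L$ vertices remain, continue by induction. If fewer remain, they are within
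distance $L-1$ of $u$, and we add them to its part.

Split a spanning tree in this way; if $n<L$, use a single part with any center. There are
at most $m$ parts. If there are at most $m-1$, let $\pi\z$ list the coordinates of $\z$ at
the centers, padded with zeros. If there are $m$, then each part has exactly $L$ vertices
and diameter at most $L-1$. In this case let $\pi\z$ list the averages of $\z$ on the first
$m-1$ parts. The last average is minus the sum of the others, since $\z\in H_0$. In both
cases
\[
\|\z\|\leq m\|\pi\z\|+(L-1)(\delta\|\z\|+s),
\]
and the lemma follows since $\delta(L-1)<1$.
\end{proof}

We treat the four problems together, using weighted bipartite graphs as in
\citet{MeunierSu} and \citet{SH}. In the basic problem and with roommates, set one agent
aside, to choose a room after the prices are fixed. The number $N$ of participating agents
is then $n-1$, $cn-1$ or $n+1$, so it is coprime to $n$. Call a bipartite graph between
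these agents and the rooms \emph{balanced} if its edges have non-negative weights that sum
to $1/N$ at each agent and to $1/n$ at each room.

A balanced graph is connected: a component with $s$ agents and $t$ rooms has $s/N=t/n$,
which forces $t=n$ and $s=N$. A balanced graph also contains all the required assignments.
Indeed, a non-empty set $U$ of rooms has at least $N|U|/n$ neighbors. If $N=cn-1$ (with
$c=1$ for single rooms), this gives at least $c|U|$ neighbors for every proper $U$, so
Hall's condition holds after any one place in a room is taken. If $N=n+1$, it gives at least
$|U|+1$ neighbors, so Hall's condition holds after any agent leaves.

Use $p_1,\dots,p_{n-1}$ as coordinates on $H$. Let $r_0\leq1$ be the largest power of $2$
with $4n^2r_0\leq\eps$. By a \emph{cube} we mean a closed dyadic cube of side $r\geq r_0$.
Any two of its points are within distance $nr$. To \emph{test} a cube $Q$ of side $r$, query
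every participating agent at the $n$ price-vectors
\[
\p^j(Q)=\operatorname{center}(Q)-4n^2r\,(\e_j-\cc),\qquad j=1,\dots,n.
\]
Let $G(Q)$ be the graph in which agent $i$ is adjacent to room $j$ if $i$ answers $j$ at
$\p^j(Q)$. Call $Q$ \emph{balanced} if $G(Q)$ is balanced. The center of a balanced cube of
side $r_0$ is an $\eps$-solution.

\begin{lemma}
\label{lem:cubes}
Under the assumptions of Theorem~\ref{thm:upper}:
\begin{enumerate}
\item[(a)] If $j$ is a best room of agent $i$ at some point of $Q$, then $i$ is adjacent to
$j$ in $G(Q)$.
\item[(b)] For $r\leq2s$, a box with sides at most $s$ meets $O((s/r)^{m-1})$ balanced cubes
of side $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $j$ be best at $\p\in Q$, and put $\z=\p^j(Q)-\p$. For every $k\neq j$,
\[
z_k-z_j\geq4n^2r-2nr>4n^2r(1-1/n)+nr\geq\|\z\|.
\]
Since $\delta<1$, room $k$ is not best at $\p^j(Q)$. So the agent answers $j$ there.

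(b) There are $O(1)$ possible graphs, so it suffices to count the cubes with one given
balanced graph $G$. Join two rooms if they have a common neighbor in $G$. The resulting
graph is connected; let $\pi$ be its map from Lemma~\ref{lem:tree}.

Let $Q,Q'$ be cubes of side $r$ with graph $G$, and let
$\z=\operatorname{center}(Q')-\operatorname{center}(Q)$. If agent $i$ is adjacent to $j$ and
$k$, then $j$ is best for $i$ at $\p^j(Q)$ and $k$ is best for $i$ at $\p^k(Q')$. So
$z_k-z_j\leq\delta\|\z\|+O(r)$, and likewise with $j$ and $k$ exchanged. By
Lemma~\ref{lem:tree}, $\|\z\|=O(\|\pi\z\|+r)$.

Consequently, each cell of a grid of mesh $r$ in $\R^{m-1}$ contains the point
$\pi(\operatorname{center}(Q)-\cc)$ for only $O(1)$ of these cubes $Q$. For cubes that meet
the box, these points lie in a set of diameter $O(s)$, which meets $O((s/r)^{m-1})$ cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
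At each point $\p$ of the grid of mesh $r_0$, let $\lambda_i(\p)$ be the answer that agent
$i$ would give. Put
\[
F(\p)=\frac1N\sum_i\e_{\lambda_i(\p)}-\cc,
\]
and extend $F$ multilinearly to a continuous map $H\to H_0$. For a cube $Q$, define the
convex set
\[
C(Q)=\frac1N\sum_i\operatorname{conv}\{\e_j: i\text{ is adjacent to }j\text{ in }G(Q)\}-\cc .
\]
By Lemma~\ref{lem:cubes}(a), $F(Q)\subseteq C(Q)$. Also, $\mathbf 0\in C(Q)$ if and only if
$Q$ is balanced.

Call a box with vertices on the grid \emph{sealed} if its boundary is covered by cubes that
were tested and found unbalanced. Then $F$ has no zero on the boundary, and its degree on
the box can be computed without further queries. To do so, find any choice of rooms
$\lambda'_i(\p)$, at the grid points of the boundary, that respects $G(Q)$ for every tested
cube $Q$ containing $\p$. Such a choice exists, since $\lambda$ is one. It defines a map $F'$
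on the boundary. On each covering cube $Q$, both $F$ and $F'$ take values in the convex set
$C(Q)$, which avoids $\mathbf 0$. So they have the same degree.

\medskip\noindent\emph{The initial box.}
Start with the box $[-M,M]^{n-1}$, where $M$ is a large integer depending only on $n$, and
test the $O(1)$ unit cubes that meet its boundary. Let $\p$ be a boundary point, let $Q$ be a
unit cube containing it, and put $\z=\p-\cc$. Let $k$ be a most expensive room and $j$ a
cheapest room at $\p$. Since $\z\in H_0$, we have $z_k-z_j\geq\frac{n}{n-1}\|\z\|$.

Let $\mathbf o^j$ be the price-vector in which all rooms except $j$ cost $1$. By
compensability, $j$ is a best room of every agent at $\mathbf o^j$. If some agent were
adjacent to $k$ in $G(Q)$, then $\delta$-monotonicity between $\mathbf o^j$ and $\p^k(Q)$
would give $z_k-z_j\leq\|\z\|+O(1)$. This is impossible for large $M$, as $\|\z\|\geq M-1$.

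So $k$ is isolated in $G(Q)$. Hence $Q$ is unbalanced and the box is sealed. Moreover,
$F_k(\p)=-1/n$ and $-z_k$ are both negative. So on the boundary, the linear homotopy from
$F$ to $\p\mapsto\cc-\p$ avoids $\mathbf 0$, and the degree of $F$ is $\pm1$.

\medskip\noindent\emph{One round.}
We have a sealed box on which $F$ has non-zero degree. Let $s$ be the length of its longest
side. If $s<4r_0$, test all the cubes of side $r_0$ in the box. One of them contains a zero
of $F$, so it is balanced, and we are done.

Otherwise, choose uniformly at random a grid hyperplane perpendicular to a longest side and
passing through its middle half. There are at least $s/(4r_0)$ choices. Call the
intersection of the hyperplane with the box the \emph{wall}. Test the $O(1)$ cubes with side
in $[s,2s)$ that meet the wall. Whenever a tested cube is balanced and larger than $r_0$,
test those of its $2^{n-1}$ children that meet the wall. If a balanced cube of side $r_0$
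appears, we are done. If not, the wall is covered by unbalanced cubes, so both parts of the
box are sealed. Their degrees add up to the degree on the box, and we continue with a part
of non-zero degree.

\medskip\noindent\emph{The number of queries.}
The set of balanced cubes does not depend on the random choices. A given cube of side $r$
meets the wall with probability at most $8r/s$. By Lemma~\ref{lem:cubes}(b), the expected
number of balanced cubes of side $r$ that meet the wall is $O((s/r)^{m-2})$. Summing over
the dyadic values of $r$, the expected cost of a round is $O((s/r_0)^{m-2})$ if $m\geq3$, and
$O(\log(1/\eps))$ if $m=2$. In every $n-1$ rounds, $s$ drops to at most $3/4$ of its value.
Summing over the rounds gives the theorem.
\end{proof}

By Markov's inequality, the expected bound gives a worst-case bound with success probability
$2/3$. So Theorems~\ref{thm:lower} and~\ref{thm:upper} can be combined. The next two
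corollaries hold for $\delta$-quasilinear compensable tenants with either kind of query, and
for $\delta$-monotone compensable tenants with demand queries.

\begin{corollary}
\label{cor:tight}
Let $L\geq2$ divide $n$, let $n\geq3L$, and let $\frac2{2L-1}<\delta<\frac1{L-1}$. With a
secretive agent, an extra agent or roommates, the query complexity is
$\Theta((1/\eps)^{n/L-2})$.
\end{corollary}

\begin{corollary}
\label{cor:all}
Let $0<\delta<1$ and $\delta n>1$. All four problems have query complexity
$O((1/\eps)^{\delta n-1})$. The query complexity is $\Omega((1/\eps)^{\alpha})$, where
\[
\alpha=\frac{\delta n}{1+3\delta/2}-3\ \text{ for the extensions},\qquad
\alpha=\frac{\delta n}{2+3\delta/2}-3\ \text{ for the basic problem}.
\]
Moreover, if $1/\delta$ is not an integer and
$m=\lfloor(n-1)/\lceil1/\delta\rceil\rfloor\geq3$, then the query complexity with a secretive
agent is between $\Omega((1/\eps)^{m-2})$ and $O((1/\eps)^{m-1})$.
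\end{corollary}
\begin{proof}
For the upper bounds, take $L=\lceil1/\delta\rceil$ in Theorem~\ref{thm:upper}, and note that
$\lceil n/L\rceil<\delta n+1$. For the lower bounds we may assume $\alpha>0$. Use
Theorem~\ref{thm:lower}(a) with $L=\lfloor1/\delta+3/2\rfloor$ and
Theorem~\ref{thm:lower}(b) with $L=\lfloor2/\delta+3/2\rfloor$, each with
$\lfloor n/L\rfloor$ long chains. The last lower bound is Theorem~\ref{thm:lower}(c) with
$L=\lceil1/\delta\rceil$.
\end{proof}

\section{The Basic Problem and Contraction}
\label{sec:basic}
Our lower bound for the basic problem needs chains about twice as long as those for the
extensions. This section shows that some such loss is unavoidable. The basic problem leaves
freedom in the choice of prices, and we use it to choose prices that depend only weakly on
the values. The choice is an average of extreme envy-free price-vectors, in the spirit of
the midpoint of \citet{Thompson} for assignment games. What matters here is its Lipschitz
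constant.

\begin{lemma}
\label{lem:mu}
For every $n\times n$ matrix $v$ of constant values, there is a vector $\mu(v)\in H_0$ such
that $\cc+\mu(v)$ admits an envy-free assignment for the quasilinear tenants with these
values. It can be found by one maximum-weight matching and one all-pairs shortest-path
computation. For any two matrices $v,v'$, with rows $v_i,v'_i$,
\[
\|\mu(v)-\mu(v')\|\leq\frac{(n-1)(n+2)}{4n}\,\max_i\osc(v_i-v'_i).
\]
\end{lemma}
\begin{proof}
Let $E(v)$ be the set of $\z\in H_0$ such that $\cc+\z$ admits an envy-free assignment. By
linear programming duality, $E(v)$ is non-empty, and each assignment of maximum total value
is envy-free at all of its points \citep[see][]{Gal}. Fix such an assignment, and name each
agent after the room that the agent receives. Then
\[
E(v)=\{\z\in H_0: z_j-z_k\leq\ell_{jk}\text{ for all }j\neq k\},\qquad
\ell_{jk}=v_{j,j}-v_{j,k}.
\]
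Regard $\ell_{jk}$ as the length of an arc from $j$ to $k$. No cycle has negative length.
The distance $D(j,k)$ equals $\max_{\z\in E(v)}(z_j-z_k)$, so it does not depend on the
chosen assignment. It is therefore a continuous piecewise-linear function of $v$. Define
\[
\mu_j(v)=\frac1{2n}\sum_{r=1}^n\bigl(D(j,r)-D(r,j)\bigr).
\]
The vectors $D(\cdot,r)$ and $-D(r,\cdot)$ satisfy all the inequalities
$z_j-z_k\leq\ell_{jk}$, and so does their average $\mu(v)$. Its coordinates sum to zero, so
$\mu(v)\in E(v)$.

It suffices to prove the Lipschitz bound on each full-dimensional linear piece of $\mu$. We
may thus work near a matrix whose entries are linearly independent over the rationals. There
the optimal assignment is unique, all cycles have positive length, and shortest paths are
unique. Perturb the matrix slightly, so that each difference of two values of the same agent
changes by at most $\gamma$. Fix a room $o$. We bound the change in
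\begin{equation}
\label{eq:sum}
2n\,\mu_o=\sum_{r\neq o}\bigl(D(o,r)-D(r,o)\bigr).
\end{equation}

The shortest paths from $o$ form an \emph{out-tree}, and the shortest paths to $o$ form an
\emph{in-tree}. Let $\rho(r)=D(o,r)+D(r,o)$. For an arc $(j,k)$ of the out-tree,
\[
\rho(k)=D(o,j)+\ell_{jk}+D(k,o)\geq\rho(j),
\]
with equality exactly when the arc is also in the in-tree. Similarly, an arc $(j,k)$ of the
in-tree has $\rho(j)\geq\rho(k)$, with equality exactly when it is also in the out-tree. The
arcs common to both trees split the rooms other than $o$ into disjoint directed paths,
possibly with a single room, which we call \emph{ears}. The function $\rho$ is constant on
each ear. Order the ears by increasing $\rho$.

Consider an ear $j_1,\dots,j_s$, and let $b$ be the number of rooms on later ears. The
values of agent $j_t$ enter \eqref{eq:sum} only through arcs that leave $j_t$. By the
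monotonicity of $\rho$, the term of room $r$ uses such an arc only if $r$ is on the same ear
or on a later ear.
\begin{itemize}
\item Among the rooms of the same ear, $j_1,\dots,j_t$ use the in-tree arc leaving $j_t$,
with a minus sign. The other $s-t$ rooms use the same arc with a plus sign. Together they
change by at most $|s-2t|\gamma$.
\item A room on a later ear contributes $0$, $\ell_{j_tk}$, $-\ell_{j_tk'}$ or
$\ell_{j_tk}-\ell_{j_tk'}$, for some rooms $k,k'$. Each of these is a difference of two
values of agent $j_t$, so it changes by at most $\gamma$.
\end{itemize}
Since $\sum_{t=1}^s|s-2t|=\lceil s^2/2\rceil\leq\sum_{t=1}^st$, the agents of this ear
account for a change of at most $\gamma\sum_{t=1}^s(b+t)$. Over all ears, this adds up to
$\gamma(1+2+\dots+(n-1))$. Agent $o$ contributes one arc to each term, and accounts for at
most $(n-1)\gamma$. So \eqref{eq:sum} changes by at most $\gamma(n-1)(n+2)/2$.
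\end{proof}

\begin{theorem}
\label{thm:basic}
Let $n\geq4$, $\delta\leq4/(n+1)$ and $0<\eps<1$. For $\delta$-quasilinear compensable
tenants, an $\eps$-solution of the basic problem can be found deterministically with
$O(n^3\log(n/\eps))$ value queries, where the constant is absolute. The number of arithmetic
operations is polynomial in $n$ and $\log(1/\eps)$.
\end{theorem}
\begin{proof}
Define $\Phi(\p)=\cc+\mu(v(\p))$. One evaluation of $\Phi$ takes $n$ value queries. By
Lemma~\ref{lem:mu}, $\Phi$ is a contraction with factor at most
\[
\frac4{n+1}\cdot\frac{(n-1)(n+2)}{4n}=1-\frac2{n(n+1)}.
\]
Each room $j$ is best for every agent at the price-vector $\mathbf o^j$ in which all other
rooms cost $1$. So $v_{i,k}(\mathbf o^j)-v_{i,j}(\mathbf o^j)\leq n-1$ for all $i,j,k$.
Since $\|\mathbf o^j-\cc\|\leq n$, we get $\osc(v_i(\cc))\leq2n$, and hence
$\|\Phi(\cc)-\cc\|\leq2n$.

Iterate $\Phi$ from $\cc$. After $O(n^2\log(n/\eps))$ steps we reach a price-vector $\p$ with
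$\|\Phi(\p)-\p\|\leq\eps/10$. Take an assignment that is envy-free at $\Phi(\p)$ for the
constant values $v(\p)$. At $\p$, the utility of each agent is within $\eps/5$ of the
maximum. If the agent has room $j$, move to $\p-\eps(\e_j-\cc)$. Relative to any other room,
the price of $j$ falls by $\eps$ and its value falls by at most $\delta\eps\leq4\eps/5$. So
$j$ is a best room there, and the assignment is $\eps$-envy-free at $\p$.
\end{proof}

\begin{corollary}
\label{cor:sep}
Let $n\geq18$ and $\delta=4/(n+1)$. For $\delta$-quasilinear compensable tenants, the basic
problem takes $O(\log(1/\eps))$ value queries. With a secretive agent, an extra agent or
roommates, $\Omega(1/\eps)$ value queries are needed.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:basic}. For the lower bound, apply
Theorem~\ref{thm:lower}(a) with $m=3$ and $L=\lfloor n/3\rfloor$. Its hypothesis holds, since
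$2/(2L-1)\leq6/(2n-7)<4/(n+1)$ for $n\geq18$.
\end{proof}

Thus the natural iteration of a quasilinear algorithm solves the basic problem for a class
of tenants on which no algorithm, natural or not, handles the extensions with a number of
queries polynomial in $\log(1/\eps)$.

\section{Future Work}
We have not determined the exponent for the basic problem. For small $\delta$ and large
$\delta n$, Corollary~\ref{cor:all} places it between about $\delta n/2$ and $\delta n$. Is
the smaller value correct? If so, a secretive agent would roughly square the query
complexity. It would also be interesting to know whether Corollary~\ref{cor:sep} holds with
demand queries, and how the constant in Theorem~\ref{thm:upper} has to grow with $n$.

\end{document}
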